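# A SHORT PROOF OF THE NECESSARY CONDITION FOR EFFICIENT SOLUTIONS TO VECTOR EQUILIBRIUM PROBLEMS WITH CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Gong's multiplier rule for efficient solutions of constrained vector equilibrium problems in Banach spaces. The objective is continuously differentiable with surjective derivative at the solution, the constraint is differentiable there, and the constraint cone has interior points. The ordering cone is nonzero and pointed, and its interior may be empty. We quote only the open mapping theorem for linear operators, the mean value inequality, and the separation of a point from an open convex set. The separation takes place in the constraint space alone, and the other multiplier is then given by a formula. The rules for vector variational inequalities and vector optimization follow.

*2020 Mathematics Subject Classification*: 49J50, 90C29, 90C46.

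*Key words and phrases*: Vector equilibrium problem, Efficient solution, Lagrange multiplier.

## 1. INTRODUCTION

A multiplier rule for vector equilibrium problems gives rules for vector optimization and vector variational inequalities at the same time. Wei and Gong [1] found such rules, in terms of Fréchet derivatives, for weakly efficient, Henig efficient, superefficient and globally efficient solutions. Gong [2, Theorem 3.1] then treated efficient solutions. He assumed that the derivative of the objective is surjective, and he needed neither convex data nor interior points of the ordering cone. Luu and Hang [3] and Feng and Qiu [4] continued the subject. We could not consult these two papers, and the proof in [2] is the only proof of Gong's theorem that we know.

That proof separates the origin from a convex set in the product $Y\times Z$ of the objective and constraint spaces. The open mapping theorem for convex processes shows that this set has interior points. A generalized Ljusternik theorem, proved in a long appendix by means of a quotient space, shows that the origin is not one of them. A further argument shows that the constraint multiplier is nonzero.

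In this paper we separate in $Z$ only, using a set that is open by its definition. No convex process is needed, and the constraint multiplier $z^*$ is automatically nonzero. A single right inverse $R$ of the derivative of the objective does the remaining work. It replaces the appendix of [2] by one short induction, and it gives the other multiplier as $y^*=-z^*\circ g'(\bar x)\circ R$.

The ingredients are classical, and our contribution is to arrange them into a short complete proof of Gong's theorem. The successive approximations go back to Ljusternik [5] and Graves [6]; see the survey [7]. The plan of excluding improving directions and then separating is that of Dubovitskii and Milyutin [8]. The nonlinear right inverse and the factorization of a functional through a surjective operator are standard devices [9]. The closest work in method is that of Magaril-Il'yaev [10], who derived the Lagrange principle for scalar problems with cone constraints directly from Newton's method and separation. None of the results of these works is assumed below.

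## 2. PRELIMINARIES AND DEFINITIONS

The following data are fixed in Sections 2–4. The spaces $X,Y,Z$ are real Banach spaces, and $S\subset X$ is nonempty, open and convex. The cones $C\subset Y$ and $K\subset Z$ are closed, convex and pointed, with $C\neq\{0\}$ and $\operatorname{int}K\neq\emptyset$. The condition $C\ne\{0\}$ is tacit in [2] and cannot be dropped; see Remark 3.1. We write $C^*$ and $K^*$ for the cones of continuous linear functionals that are nonnegative on $C$ and on $K$.

Given $F:S\times S\to Y$ and $g:S\to Z$, put
$$A=\{x\in S: g(x)\in -K\},\qquad F_{\bar x}=F(\bar x,\cdot).$$

**Definition 2.1.** A point $\bar x\in A$ is an *efficient solution* to the vector equilibrium problem with constraints (VEPC) if no $x\in A$ satisfies $F(\bar x,x)\in -C\setminus\{0\}$.

**Definition 2.2.** The VEPC is called a vector variational inequality with constraints (VVIC) when $F(x,y)=T(x)(y-x)$, each $T(x):X\to Y$ being a bounded linear operator. It is called a vector optimization problem with constraints (VOPC) when $F(x,y)=f(y)-f(x)$ for some $f:S\to Y$.

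We use three textbook facts.

**(a) Open mapping theorem.** If $L:X\to Y$ is bounded, linear and onto, there is $m>0$ such that every $y\in Y$ has a preimage of norm at most $m\|y\|$.

**(b) Mean value inequality.** A mapping whose Fréchet derivative has norm at most $\lambda$ throughout a convex set is $\lambda$-Lipschitz on that set.

**(c) Separation.** If $W\subset Z$ is nonempty, open and convex, and $0\notin W$, then some $z^*\in Z^*$ is strictly positive on $W$.

## 3. OPTIMALITY CONDITION

**Theorem 3.1** (Gong [2]). *With the data of Section 2, let $\bar x$ be an efficient solution to the VEPC with $F(\bar x,\bar x)=0$. Assume that $F_{\bar x}$ is continuously Fréchet differentiable near $\bar x$, that $F'_{\bar x}(\bar x)$ is onto, and that $g$ is Fréchet differentiable at $\bar x$. Then there are $y^*\in C^*$ and $z^*\in K^*\setminus\{0\}$ with*
$$y^*\circ F'_{\bar x}(\bar x)+z^*\circ g'(\bar x)=0,\qquad z^*(g(\bar x))=0. \tag{1}$$
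*When $g'(\bar x)$ is also onto, $y^*\neq0$.*

*Proof.* Translate so that $\bar x=0$, and write $f=F_{\bar x}$, $L=f'(0)$, $G=g'(0)$ and $b=g(0)\in-K$. By (a), choose $m>0$ and a mapping $R:Y\to X$, not necessarily linear or continuous, with
$$LRy=y,\qquad \|Ry\|\le m\|y\|\qquad(y\in Y).$$
Since $f'$ is continuous at $0$, (b) applied to $f-L$ gives a closed ball $U\subset S$ around $0$ such that
$$\|f(u)-f(v)-L(u-v)\|\le \frac{\|u-v\|}{2m}\qquad(u,v\in U). \tag{2}$$
Put
$$H=\{h\in X: Lh\in -C\setminus\{0\}\},\qquad W=b+G(H)+\operatorname{int}K .$$
The set $H$ is nonempty because $L$ is onto, and convex because $C$ is convex and pointed. So $W$ is nonempty, convex and open.

*Step 1: $0\notin W$.* Otherwise $b+Gh\in-\operatorname{int}K$ for some $h\in H$. As $f(0)=0$, we have $\varepsilon_t:=\|f(th)-tLh\|=o(t)$. So for small $t>0$ the closed ball $B_t$ with center $th$ and radius $2m\varepsilon_t$ lies in $U$. For such $t$ define
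$$x_0=th,\qquad e_n=f(x_n)-tLh,\qquad x_{n+1}=x_n-Re_n .$$
We claim that $x_n\in B_t$ and $\|e_n\|\le2^{-n}\varepsilon_t$. This is clear for $n=0$. If it holds up to $n$, then $\|x_{n+1}-th\|\le m\sum_{j\le n}\|e_j\|\le 2m\varepsilon_t$. Also $e_n=-L(x_{n+1}-x_n)$, so (2) gives
$$\|e_{n+1}\|=\|f(x_{n+1})-f(x_n)-L(x_{n+1}-x_n)\|\le\frac{\|Re_n\|}{2m}\le\frac{\|e_n\|}{2}.$$
This proves the claim. The norms $\|Re_n\|$ are therefore summable, and $x_n$ converges to some $x(t)\in B_t$. Since $e_n\to0$ and $f$ is continuous on $U$,
$$f(x(t))=tLh\in-C\setminus\{0\}.$$
Since $x(t)=th+o(t)$ and $b+Gh\in-\operatorname{int}K$, for small $t$ we also have
$$g(x(t))=(1-t)b+t\bigl(b+Gh+o(1)\bigr)\in-K .$$
This contradicts the efficiency of $0$.

*Step 2: the multiplier $z^*$.* By (c), there is $z^*\in Z^*$, necessarily nonzero, with
$$z^*(b+Gh+k)>0\qquad(h\in H,\ k\in\operatorname{int}K). \tag{3}$$
Fix one such pair $(h,k)$, and let $s>0$, $k'\in K$ and $x\in L^{-1}(-C)$. The pairs $(sh,sk)$, $(h,k+sk')$ and, since $C$ is pointed, $(h+sx,k)$ all lie in $H\times\operatorname{int}K$. Insert them in (3), letting $s\to0$ for the first and $s\to\infty$ for the other two. We obtain $z^*(b)\ge0$, $z^*\in K^*$, and
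$$z^*(Gx)\ge0\quad\text{whenever }Lx\in-C. \tag{4}$$
As $b\in-K$, it follows that $z^*(b)=0$.

*Step 3: the multiplier $y^*$.* Define $y^*=-z^*\circ G\circ R$. By (4) applied to $\pm x$, the functional $z^*\circ G$ vanishes on $\ker L$. Since $x-RLx\in\ker L$ for every $x\in X$, this gives
$$y^*\circ L=-z^*\circ G .$$
Thus (1) holds, and $y^*$ is linear because $L$ is linear and onto. It is bounded, since $|y^*(y)|\le m\|z^*\circ G\|\,\|y\|$. For $c\in C$, taking $x=-Rc$ in (4) gives $y^*(c)\ge0$, so $y^*\in C^*$. Finally, if $G$ is onto, then $z^*\circ G\ne0$, and hence $y^*\neq0$. ∎

**Remark 3.1.** Theorem 3.1 is [2, Theorem 3.1] at full strength. There the first relation in (1) is written as
$$\bigl(y^*\circ F'_{\bar x}(\bar x)+z^*\circ g'(\bar x)\bigr)(x-\bar x)\ge0\qquad(x\in S),$$
which is equivalent because $S$ is open.

The proof in [2] uses $C\neq\{0\}$ when it selects an element of $C\setminus\{0\}$, and the statement fails for $C=\{0\}$. Indeed, take $X=Y=Z=S=\mathbb R$, $K=[0,\infty)$, $F(x,y)=y-x$ and $g(x)=x-1$. Then $\bar x=0$ is trivially efficient, while $z^*(g(0))=0$ forces $z^*=0$.

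**Remark 3.2.** The proof does not use the closedness of the cones, the pointedness of $K$, the completeness of $Z$ or the convexity of $S$. Efficiency is needed only in a neighborhood of $\bar x$. Continuous differentiability serves only to obtain (2), so strict differentiability of $F_{\bar x}$ at $\bar x$ is enough.

## 4. APPLICATION

We now recover the necessary conditions [2, Theorems 4.1 and 4.3]. We keep the data of Section 2 and assume that $g$ is Fréchet differentiable at $\bar x$.

**Theorem 4.1.** *If $\bar x$ is an efficient solution to the VVIC and $T(\bar x)$ is onto, then there are $y^*\in C^*$ and $z^*\in K^*\setminus\{0\}$ with*
$$y^*\circ T(\bar x)+z^*\circ g'(\bar x)=0,\qquad z^*(g(\bar x))=0 .$$
*When $g'(\bar x)$ is also onto, $y^*\ne0$.*

*Proof.* The mapping $F_{\bar x}=T(\bar x)(\cdot-\bar x)$ vanishes at $\bar x$ and has constant derivative $T(\bar x)$. Apply Theorem 3.1. ∎

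**Theorem 4.2.** *If $\bar x$ is an efficient solution to the VOPC, $f$ is continuously Fréchet differentiable near $\bar x$, and $f'(\bar x)$ is onto, then there are $y^*\in C^*$ and $z^*\in K^*\setminus\{0\}$ with*
$$y^*\circ f'(\bar x)+z^*\circ g'(\bar x)=0,\qquad z^*(g(\bar x))=0 .$$
*When $g'(\bar x)$ is also onto, $y^*\ne0$.*

*Proof.* The mapping $F_{\bar x}=f-f(\bar x)$ vanishes at $\bar x$ and has the same derivative as $f$. Apply Theorem 3.1. ∎

## 5. APPENDIX

This section is not used above. It explains why a nonlinear equation has to be solved in Step 1: Gong's theorem implies Ljusternik's theorem on tangent directions in the following form.

**Proposition A.** *Let $E$ and $V$ be real Banach spaces, $B\subset E$ an open ball around $0$, and $\varphi:B\to V$ continuously Fréchet differentiable, with $\varphi(0)=0$ and $\varphi'(0)$ onto. If $\varphi'(0)h=0$ and $\delta>0$, then there are $t\in(0,\delta)$ and $x\in B$ with $\varphi(x)=0$ and $\|x-th\|\le\delta t$.*

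*Proof.* Consider the VOPC with $X=Z=E\times\mathbb R$, $Y=V\times\mathbb R$, $S=B\times(-\delta,\delta)$ and
$$C=\{0\}\times[0,\infty),\qquad K=\{(x,t):\|x-th\|\le\delta t\},$$
$$f(x,t)=(\varphi(x),-t),\qquad g(x,t)=-(x,t).$$
Both cones are closed, convex and pointed, $(h,1)\in\operatorname{int}K$, and $f'(0,0)$ is onto. If the origin were efficient, Theorem 4.2 would give $z^*(h,1)=y^*(0,-1)\le0$. This is impossible, because a nonzero element of $K^*$ is positive on $\operatorname{int}K$. Hence some $(x,t)\in S\cap K$ satisfies $f(x,t)\in-C\setminus\{0\}$, that is, $\varphi(x)=0$ and $t>0$. ∎
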